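# Asynchronous Stochastic Approximation for Nonexpansive Maps: Convergence to a Point and the Euclidean Exception

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies how evenly an asynchronous stochastic approximation (SA) algorithm must distribute its stepsizes among components in order to converge to a single fixed point of a nonexpansive map. The shadowing theorem of Yu, Wan, and Sutton requires the imbalance to decay exponentially. We show that for every $p$-norm with $p\ne2$, and for every polyhedral norm, the imbalance need not decay at all: it only has to stay below a constant that does not depend on the map. The Euclidean norm is an exception. There, a square-summable imbalance ensures convergence, and in dimension at least four no weaker power does, even without noise. The non-Euclidean result rests on a bound for the length of inexact orbits that is linear in their errors. It also removes the stepsize thresholds and frequency-rate conditions from the pointwise convergence theorem for RVI Q-learning in Markov decision processes.

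**Keywords:** asynchronous stochastic approximation, nonexpansive maps, convergence to a point, length of inexact orbits, average-reward reinforcement learning

## 1 Introduction

Asynchronous stochastic approximation (SA) algorithms revise only some components of a vector at each iteration, as tabular reinforcement learning (RL) methods do. They have the form

$$x_{n+1}(i)=x_n(i)+\beta_{n,i}\big(h_i(x_n)+M_{n+1}(i)+\epsilon_{n+1}(i)\big),\qquad i\in\mathcal I:=\{1,\dots,d\}, \tag{1.1}$$

where $M_{n+1}$ is centered noise, $\epsilon_{n+1}$ is a bias, and $\beta_{n,i}=0$ when component $i$ is left alone. In Borkar's framework [5], all components collect nearly the same total stepsize over each window of time, so the iterates follow the ordinary differential equation (ODE) $\dot x=h(x)$. When the equilibria form a continuum, this does not prevent the iterates from drifting among them forever.

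Yu, Wan, and Sutton [22, Thm. 2.3] excluded such drift by a shadowing argument. Their proof isolates a quantity that we call the *imbalance* and denote by $\kappa_j$. It measures how far the components' stepsize totals depart from equal shares during the $j$th unit of ODE-time. The proof needs $\kappa_j$ to decay exponentially, at a rate determined by the Lipschitz constant $L_h$ of $h$ [22, Lems. 4.4, 4.5]. For stepsizes $1/(An)$, the theorem assumes that $A>2L_h$ and that the update frequencies converge at a rate $n^{-\gamma}$ with $\gamma A>L_h$.

They observe that their theorem applies to fields $h=F-I$ with $F$ nonexpansive in a $p$-norm [22, Rem. 2.5], the class studied by Borkar and Soumyanath [7]. We ask how fast the imbalance must actually decay in this class. The answer depends on $p$, and the only difficult case is $p=2$.

### 1.1 Non-Euclidean Norms: Prior Work and Our Result

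For the maximum norm, a partial update is itself nonexpansive. This property underlies the analyses in [2, 21], but it fails for general norms. Convergence to a point in an arbitrary norm was proved by Bravo and Cominetti [8], and under Markovian noise by Blaser and Zhang [4]. Both works use a single deterministic stepsize for all components.

Our first result (Thm. 2.1) covers all $p$-norms with $p\neq2$ and all polyhedral norms. It gives stability and convergence to a point whenever $\limsup_j\kappa_j$ is below a positive constant. It needs neither the Borkar–Meyn stability criterion [6] nor a bounded set of fixed points.

The obstacle is that asynchrony causes an error of order $\kappa_j\|h(x)\|$ in the $j$th window, so one needs the residuals $\|h(x)\|$ to be summable. The general residual bounds for inexact fixed-point iterations [9] decay only like $j^{-1/2}$. We prove that the length of an inexact orbit is at most a constant times its displacement plus its total error (Thm. 2.4). Errors that are a small multiple of the residual can then be absorbed.

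This bound draws on two earlier lines of work. One is the periodicity theory of nonexpansive maps [16, 17, 18], together with the group structure of their limit sets [12]. The other is the rectifiability of self-contracted curves [13, 19, 24]. Our use of a bounded family of reference points is in the spirit of Zolotov [24]. Inexact orbits, however, need not be even roughly self-contracted.

### 1.2 The Euclidean Norm: Prior Work and Our Result

In the Euclidean norm, convergence to a point is known for independently sampled components [11], and for cyclic updates with suitably diminishing stepsizes [10]. An estimate of the kind used by Chow, Wu, and Yin [10] shows that $\sum_j\kappa_j^2<\infty$ suffices for any schedule (Thm. 2.2).

Our second main result is that the exponent $2$ is sharp (Thm. 2.3). For stepsizes $1/(An)$, convergence of the update frequencies at the rate $(\ln n)^{-\gamma}$ is sufficient when $\gamma>1/2$ and insufficient when $\gamma<1/2$, whatever the value of $A$. For large $A$, the counterexample meets every hypothesis of [22, Thm. 2.3] except the polynomial rate for the frequencies.

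Slow rotations are the standard source of lower bounds on Euclidean residuals; see, e.g., [20]. Our construction places infinitely many of them in one map on $\mathbb R^4$. It then uses the order of the updates to turn rotation into motion along the fixed-point set.

### 1.3 Summary of Contributions and Paper Organization

The contributions are:

1. Convergence to a point under small, nonvanishing imbalance for $p\ne2$ and for polyhedral norms, with an application to average-reward RL.
2. The sharp summability exponent for the imbalance when $p=2$.

Section 2 gives the framework and results. Section 3 proves the convergence theorems, Sec. 4 constructs the counterexample, and Sec. 5 lists what remains open.

**Notation:** We fix a norm $\|\cdot\|$ on $\mathbb R^d$, and write $I$ for the identity and $E_h:=\{x:h(x)=0\}$. A map is *nonexpansive* if it is $1$-Lipschitz, and *averaged* if it equals $(I+F)/2$ with $F$ nonexpansive. "Almost surely" is abbreviated a.s.

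## 2 Asynchronous SA: Imbalance and Convergence to a Point

### 2.1 Algorithmic Framework

In (1.1), the variables $x_n$, $M_n$, $\epsilon_n$, and $\beta_{n,i}\ge0$ are adapted to a filtration $\{\mathcal F_n\}$. As in [22], the aggregated stepsize and the ODE-time are

$$\tilde\alpha_n:=\sum_i\beta_{n,i}>0,\qquad \tilde t(n):=\sum_{k<n}\tilde\alpha_k .$$

The following conditions are in force throughout.

**Assumption 2.1** (Condition on $h$). The set $E_h$ is nonempty, and $I+s_0h$ is nonexpansive for some $s_0\in(0,1]$.

**Assumption 2.2** (Conditions on the noise).

(i) $M_{n+1}$ is integrable, $\mathbb E[M_{n+1}\mid\mathcal F_n]=0$, and $\mathbb E[\|M_{n+1}\|^2\mid\mathcal F_n]\le K_n(1+\|x_n\|^2)$, where $K_n$ is $\mathcal F_n$-measurable and $\sup_nK_n<\infty$ a.s.

(ii) $\|\epsilon_{n+1}\|\le\delta_{n+1}(1+\|x_n\|)$, where $\sum_n\tilde\alpha_n\delta_{n+1}<\infty$ a.s.

**Assumption 2.3** (Conditions on the stepsizes). For some constant $q>1$, almost surely, $\tilde t(n)\to\infty$ and $\sum_n(1+\tilde t(n))^q\tilde\alpha_n^2<\infty$.

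Define the *offset* of component $i$ by

$$P_i(\tilde t(n)):=\sum_{k<n}\beta_{k,i}-\frac{\tilde t(n)}d,$$

with linear interpolation between these times. The *imbalance* is

$$\kappa_j:=\max_{i\in\mathcal I}\ \max_{0\le s\le1}|P_i(j+s)-P_i(j)|\le 1,\qquad j=0,1,\dots \tag{2.1}$$

This is the quantity $\sup_{i,s}|F_i^j(s)-s/d|$ of [22, Lem. 4.4].

The main example is the *local-clock algorithm* of [5, 22]. It selects a nonempty set $Y_n\subset\mathcal I$ and uses $\beta_{n,i}=\alpha_{\nu(n,i)}\mathbb 1\{i\in Y_n\}$. Here $\nu(n,i)$ counts the updates of component $i$ before iteration $n$, and $\alpha_n>0$ is deterministic. Put $t(n):=\sum_{k<n}\alpha_k$. The conditions in [22, Assums. 2.3, 2.4] are as follows.

- **(S)** $\{\alpha_n\}$ is eventually nonincreasing, $\sum_n\alpha_n=\infty$, and $\sum_n\alpha_n^2<\infty$. For each $x\in(0,1)$, $\sup_n\alpha_{\lfloor xn\rfloor}/\alpha_n<\infty$ and $t(\lfloor xn\rfloor+1)/t(n+1)\to1$.
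- **(U1)** For some constant $\Delta>0$, $\liminf_n\nu(n,i)/n\ge\Delta$ a.s. for all $i$.
- **(U2)** For $x>0$, let $N(n,x):=\min\{m>n:\sum_{k=n}^m\alpha_k\ge x\}$. For any two components, the ratio of their sums $\sum_{k=\nu(n,i)}^{\nu(N(n,x),i)}\alpha_k$ has an a.s. limit as $n\to\infty$.

**Remark 2.1.** Condition (S) gives $t(2n)/t(n)\to1$ and $n\alpha_n=O(t(n))$. Hence

$$t(n)=O(n^\varepsilon),\qquad \alpha_n=O(n^{-1+\varepsilon})\qquad\text{for every }\varepsilon>0. \tag{2.2}$$

Under (S) and (U1), we have $\tilde\alpha_n=O(\alpha_n)$ and $\tilde t(n)=\sum_it(\nu(n,i))\le d\,t(n)$. Thus Assum. 2.3 holds. Assumption 2.2(ii) then follows from the bias condition [22, Assum. 2.5] with any $\mu_\delta<0$. Some such condition on the bias is unavoidable, as $h=0$ shows.

**Remark 2.2.** Under (S) and (U1), condition (U2) is equivalent to $\kappa_j\to0$ a.s. Indeed, by [22, Lem. 3.3], (U2) holds exactly when, over ODE-time windows of any fixed length, the ratio of the stepsizes collected by any two components tends to $1$. This says that $P_i(t+x)-P_i(t)\to0$ for each $x>0$. The convergence is uniform in $x\in[0,1]$ because $P_i$ is $1$-Lipschitz.

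### 2.2 Results

We say that the norm has the *periodic orbit property* if, for every nonexpansive $S:\mathbb R^d\to\mathbb R^d$ and every bounded orbit $\{S^kx\}$, there is an $\ell\geq1$ such that $S^{\ell k}x$ converges as $k\to\infty$. The following norms are known to have it:

- all polyhedral norms, including $p=1$ and $p=\infty$ ([18], [17, Chap. 4]);
- all strictly convex norms with no Euclidean plane that is the range of a norm-one projection, including the $p$-norms with $1<p<\infty$, $p\ne2$ [16, 18].

**Theorem 2.1.** *Suppose that the norm has the periodic orbit property. There is a constant $\bar\kappa>0$, depending only on the norm and $s_0$, such that $\{x_n\}$ converges to a point of $E_h$ a.s. on the event $\{\limsup_j\kappa_j\le\bar\kappa\}$.*

**Theorem 2.2.** *Suppose that the norm is Euclidean. Then $\{x_n\}$ converges to a point of $E_h$ a.s. on the event $\{\sum_j\kappa_j^2<\infty\}$.*

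**Theorem 2.3.** *Let $d\ge4$ and $0<\gamma<1/2$. Let $\{\alpha_n\}$ satisfy (S) and $n\alpha_nt(n)^\gamma\to\infty$. There are a Euclidean-nonexpansive map $F$, an initial point, and a deterministic schedule such that the noise-free local-clock algorithm with $h=F-I$ has these properties.*

*(i) The Borkar–Meyn criterion holds: as $c\to\infty$, $h(cx)/c$ converges locally uniformly to a field whose origin is globally asymptotically stable. The set $E_h$ is a globally asymptotically stable segment, and each solution of $\dot x=h(x)$ converges to a point of it.*

*(ii) Conditions (U1) and (U2) hold, $\nu(n,i)/n\to1/d$, and $\kappa_j=O(j^{-\gamma})$. If $\alpha_n=1/(An)$, then $\nu(n,i)/n=1/d+O((\ln n)^{-\gamma})$.*

*(iii) The sequence $\{x_n\}$ does not converge.*

Thus, for the Euclidean norm with $d\ge4$, the condition $\sum_j\kappa_j^r<\infty$ guarantees convergence if and only if $r\le2$. For local clocks the theorems take the following form. Finitely many initial stepsizes may be assigned arbitrary positive values.

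**Corollary 2.1.** *Consider the local-clock algorithm under (S) and (U1).*

*(i) Let the norm have the periodic orbit property. Under (U2), $\{x_n\}$ converges a.s. to a point of $E_h$. If $\alpha_n=1/(An)$ with $A\ge2\ln(1/\Delta)/\bar\kappa$, this holds even without (U2).*

*(ii) Let the norm be Euclidean and $\alpha_n=1/(An)$, with any $A>0$. Suppose that each $\nu(n,i)/n$ converges a.s. with error $O((\ln n)^{-\gamma})$. Then $\{x_n\}$ converges a.s. to a point of $E_h$ if $\gamma>1/2$. For $\gamma<1/2$ and $d\ge4$, it may fail to converge.*

*(iii) Let the norm be Euclidean and $\alpha_n=1/(An(\ln n)^b)$, with $A>0$ and $0\le b\le1$. Then $\{x_n\}$ converges a.s. to a point of $E_h$ if $b>1/3$. For $b<1/3$ and $d\ge4$, it may fail to converge even under (U2).*

In particular, for $d\ge4$, conditions (S), (U1), and (U2) ensure convergence to a point for all $p$-norm nonexpansive maps with a fixed point **if and only if $p\ne2$**.

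The deterministic ingredient of Thm. 2.1 is the following inequality.

**Theorem 2.4.** *Suppose that the norm has the periodic orbit property. There is a constant $C$, depending only on the norm, such that for every averaged map $T$ and all points $y_0,\dots,y_n$,*

$$\sum_{k<n}\|y_{k+1}-y_k\|\le C\Big(\|y_n-y_0\|+\sum_{k<n}\|y_{k+1}-Ty_k\|\Big). \tag{2.3}$$

**Remark 2.3.** The error term is what makes (2.3) useful here. An inexact orbit stays near an exact one, but nearby sequences can have very different lengths. The errors due to asynchrony scale with the length of the *inexact* orbit.

### 2.3 Applications to Average-Reward RL

Theorem 2.1 does not require the norm to be compatible with the coordinates. This allows it to cover RVI Q-learning [1], whose update map is generally not nonexpansive in the maximum norm.

Consider a finite Markov decision process (MDP) with $d$ state-action pairs and rewards of finite variance. Let

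$$(\mathcal TQ)(s,a):=r(s,a)+\sum_{s'}p(s'\mid s,a)\max_{a'}Q(s',a').$$

Assume that the optimality equation $\mathcal TQ=Q+r^*\mathbf 1$ has a solution, as it does in every weakly communicating MDP. Let $f$ be $L_f$-Lipschitz in $\|\cdot\|_\infty$, with $f(Q+c\mathbf 1)=f(Q)+uc$ for some $u>0$. RVI Q-learning is the local-clock algorithm with

$$h(Q)=\mathcal TQ-Q-f(Q)\mathbf 1,$$

where $\mathcal TQ$ is estimated from a sampled transition. Its noise satisfies Assum. 2.2 with $\epsilon_n=0$.

**Corollary 2.2.** *Under (S), (U1), and (U2), RVI Q-learning converges a.s. to a single, path-dependent solution of the optimality equation. For $\alpha_n=1/(An)$, condition (U2) can be omitted if $A\ge A_0\ln(1/\Delta)$, where $A_0$ depends only on $d$, $u$, and $L_f$.*

*Proof.* The set $E_h$ consists of the solutions with $f(Q)=r^*$. It is nonempty because solutions can be shifted by constants. Let $\mathrm{sp}(y):=\max_iy(i)-\min_iy(i)$, and define

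$$K:=(1+L_f)/u,\qquad s_0:=\min\{1,1/u\},\qquad \|y\|:=\max\{\mathrm{sp}(y),\,|y(1)|/K\}.$$

This is a polyhedral norm. Put $y=Q-Q'$ and $y^+=y+s_0(h(Q)-h(Q'))$. The entries of $\mathcal TQ-\mathcal TQ'$ lie between $\min_i y(i)$ and $\max_i y(i)$, so $\mathrm{sp}(y^+)\le\mathrm{sp}(y)$. Also $|f(Q)-f(Q')-uy(1)|\le L_f\,\mathrm{sp}(y)$. Therefore

$$|y^+(1)|\le(1-s_0u)|y(1)|+s_0(1+L_f)\,\mathrm{sp}(y)\le K\|y\|.$$

So $I+s_0h$ is nonexpansive, and Cor. 2.1(i) applies. ∎

For MDPs and this class of $f$, the corollary removes the restrictions on the form and scale of the stepsizes, and the frequency-rate condition, from [23, Thm. 3.2]. Its second assertion allows the update frequencies to oscillate forever, with a threshold $A_0$ that does not involve the transition probabilities. Some control of the imbalance remains necessary, since algorithms of this family can diverge without local clocks [3].

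## 3 Proofs for Section 2

This section proves everything except Thm. 2.3.

### 3.1 Preliminary Analysis

The letters $c,c_1,c_2,\dots$ denote constants that depend only on the norm and $s_0$. The field $h$ is Lipschitz with constant $L:=2/s_0$. Let $\phi_t$ be the flow of $\dot u=h(u)/d$. The derivative of $t\mapsto h(\phi_ty)$ has norm at most $L\|h(\phi_ty)\|$ almost everywhere. Hence, for $0\le t\le2$,

$$e^{-2L}\|h(y)\|\le\|h(\phi_ty)\|\le e^{2L}\|h(y)\|,\qquad \big\|\phi_ty-y-\tfrac td h(y)\big\|\le c\,t^2\|h(y)\|, \tag{3.1}$$

and $t\mapsto h(\phi_ty)$ is Lipschitz on $[0,2]$ with constant $c\|h(y)\|$.

The next lemma uses the integration by parts of [22, Lem. 4.4], but keeps track of the factor $\|h(x_a)\|$. Put $R_n:=1+\max_{k\le n}\|x_k\|$.

**Lemma 3.1.** *Almost surely, there is a summable sequence $\eta_j\ge0$ such that, whenever $a\le b$ and $j\le\tilde t(a)\le\tilde t(b)<j+2$,*

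$$\|x_b-\phi_{\tilde t(b)-\tilde t(a)}(x_a)\|\le c_1(\kappa_j+\kappa_{j+1})\|h(x_a)\|+\eta_jR_b .$$

*Proof.* Let $\Lambda_n:=\mathrm{diag}(\beta_{n,1},\dots,\beta_{n,d})$ and $W_j:=\{n:j\le\tilde t(n)<j+2\}$. Each $n$ belongs to at most two of the sets $W_j$. Define

$$Z^j_m:=\sum_{n<m}\mathbb 1\{n\in W_j\}\,\Lambda_nM_{n+1}/R_n,\qquad \xi_j:=\sup_m\|Z^j_m\|.$$

We first show that $\sum_j\xi_j<\infty$ a.s. For an integer $N$, let $\chi_n$ be the indicator of the $\mathcal F_n$-measurable event

$$\Big\{K_n\le N,\ \ \sum_{k\le n}(1+\tilde t(k))^q\tilde\alpha_k^2\le N\Big\}.$$

Define $\xi_j^N$ like $\xi_j$, with $\chi_nM_{n+1}$ in place of $M_{n+1}$. Doob's inequality and the equivalence of norms give

$$\mathbb E\sum_j(1+j)^q(\xi_j^N)^2\le cN\,\mathbb E\sum_n\chi_n(1+\tilde t(n))^q\tilde\alpha_n^2\le cN^2 .$$

Since $q>1$, the Cauchy–Schwarz inequality gives $\sum_j\xi^N_j<\infty$ a.s. Almost surely, there is an $N$ for which all $\chi_n$ equal $1$. This proves the claim.

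Since $R_n$ is nondecreasing, summation by parts gives

$$\Big\|\sum_{n=a}^{b-1}\Lambda_n(M_{n+1}+\epsilon_{n+1})\Big\|\le R_b\Big(2\xi_j+c\sum_{n\in W_j}\tilde\alpha_n\delta_{n+1}\Big). \tag{3.2}$$

Put $u(t):=\phi_{t-\tilde t(a)}(x_a)$, $u_n:=u(\tilde t(n))$, and $P:=\mathrm{diag}(P_1,\dots,P_d)$. On $(\tilde t(n),\tilde t(n+1))$ we have $\dot P=\Lambda_n/\tilde\alpha_n-I/d$. Therefore

$$\begin{aligned}x_b-u_b={}&\sum_{n=a}^{b-1}\Lambda_n\big(h(x_n)-h(u_n)\big)+\sum_{n=a}^{b-1}\Lambda_n(M_{n+1}+\epsilon_{n+1})\\&+\sum_{n=a}^{b-1}\frac{\Lambda_n}{\tilde\alpha_n}\int_{\tilde t(n)}^{\tilde t(n+1)}\big(h(u_n)-h(u(t))\big)\,dt+\int_{\tilde t(a)}^{\tilde t(b)}\dot P(t)\,h(u(t))\,dt .\end{aligned}$$

The second term is bounded by (3.2). The third has norm at most $c\|h(x_a)\|\sum_{n\in W_j}\tilde\alpha_n^2$, and $\|h(x_a)\|\le(L+\|h(0)\|)R_b$. For the fourth, integrate by parts with the primitive $P(t)-P(j)$, whose entries are at most $\kappa_j+\kappa_{j+1}$ in absolute value. This bounds it by $c(\kappa_j+\kappa_{j+1})\|h(x_a)\|$.

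The same bounds hold with $b$ replaced by any index between $a$ and $b$. Since $\sum_{n=a}^{b-1}\tilde\alpha_n\le2$, the discrete Gronwall inequality completes the proof. ∎

### 3.2 The Length of Inexact Orbits

In this subsection the norm has the periodic orbit property. By comparing volumes, a ball of radius $r>0$ contains at most

$$\mathcal N(\eta):=\lfloor(1+2/\eta)^d\rfloor$$

points whose pairwise distances are at least $\eta r$.

We first show that an exact orbit cannot make a large excursion and then return close to its starting point.

**Lemma 3.2.** *There is a constant $B\ge1$ such that $\|T^kx-x\|\le B\|T^nx-x\|$ for all averaged $T$, all $x$, and $0\le k\le n$.*

*Proof.* Suppose not. After translating and dilating, we obtain averaged maps $T_m$ and integers $n_m\ge1$ with

$$\max_{k\le n_m}\|T_m^k0\|=1,\qquad T_m^{n_m}0\to0 .$$

The nonexpansive maps $S$ with $\|S0\|\le1$ form a compact metrizable space under locally uniform convergence. Passing to a subsequence, assume that $T_m\to T$, that $T_m^{n_m}\to U$, and that the sets $\{T_m^k:0\le k\le n_m\}$ converge in the Hausdorff metric to a compact set $\mathcal G$. Then $I,T,U\in\mathcal G$, the map $T$ is averaged, and $U0=0$.

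Composition of nonexpansive maps is continuous, so the following properties pass to the limit:

- elements of $\mathcal G$ commute;
- for $S,S'\in\mathcal G$, there is $S''\in\mathcal G$ with $SS'=S''$ or $SS'=S''U$;
- for $S\in\mathcal G$, there is $S'\in\mathcal G$ with $SS'=U$.

The compact set $O:=\{S0:S\in\mathcal G\}$ contains $0$ and a point of norm $1$. By commutativity, $U$ fixes $O$ pointwise. Hence the restrictions of the maps in $\mathcal G$ to $O$ form a compact abelian group $G$. Its elements are isometries, because they and their inverses are nonexpansive. By commutativity again, $S\mapsto S0$ is injective on $G$, and so it is a homeomorphism from $G$ onto $O$.

The group $G$ is connected. Indeed, by Ishikawa's theorem [14], the steps of a bounded orbit of an averaged map tend to zero. Since $T$ is an isometry of $O$, this forces $T0=0$. Hence $\|T_m^{k+1}0-T_m^k0\|\le\|T_m0\|\to0$. So $O$ is a Hausdorff limit of finite chains whose steps tend to zero uniformly, and is therefore connected.

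Every element of $G$ has finite order. Indeed, for $S\in\mathcal G$, the sequence $S^{\ell k}0$ converges for some $\ell\ge1$. All its steps have length $\|S^\ell0\|$, so $S^\ell0=0$.

A continuous character of $G$ thus has as its image a connected set of roots of unity, and is trivial. Characters separate the points of a compact abelian group. So $G$ is trivial, a contradiction. ∎

Next we find an almost fixed point close to the end of any exact orbit segment.

**Lemma 3.3.** *For each $\eta\in(0,1)$ there is a constant $c(\eta)$ with the following property. If $T$ is averaged, $n\ge1$, and $r=\|T^nx-x\|$, then some point $z$ satisfies*

$$\|z-T^nx\|\le\eta r,\qquad n\|Tz-z\|\le c(\eta)\,r .$$

*Proof.* Let $x':=T^nx$ and $M:=\mathcal N(\eta/(3B^2))$. If $r=0$ or $n<M$, take $z=x'$ and use $\|Tx'-x'\|\le\|Tx-x\|\le Br$.

Otherwise let $m:=\lfloor n/M\rfloor\ge n/(2M)$ and $\varrho:=\eta r/3$. The $M+1$ points $T^{im}x$, $0\le i\le M$, lie within $Br$ of $x$. So two of them, with indices $i<i'$, are within $\varrho/B$ of each other. Lemma 3.2 gives $\|T^{im+k}x-T^{im}x\|\le\varrho$ for $0\le k\le m$. Applying $T^{n-im}$, we obtain

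$$\|T^kx'-x'\|\le\varrho,\qquad 0\le k\le m .$$

Let $z$ be the fixed point of the contraction $z\mapsto(x'+mTz)/(m+1)$. For $k<m$,

$$\|z-T^{k+1}x'\|\le\frac{\varrho+m\|z-T^kx'\|}{m+1}.$$

With $\mu:=(m/(m+1))^m\le1/2$, it follows that

$$\|z-x'\|\le\varrho+\|z-T^mx'\|\le\varrho+(1-\mu)\varrho+\mu\|z-x'\|.$$

Thus $\|z-x'\|\le3\varrho=\eta r$. Finally, $m(Tz-z)=z-x'$, so $n\|Tz-z\|\le2Mr$. ∎

*Proof of Thm. 2.4.* For an interval of indices $J=[a,b]$, let $D(J)$ be the diameter of $\{y_k:k\in J\}$, and put

$$\mathcal L(J):=\sum_{k=a}^{b-1}\|y_{k+1}-y_k\|,\qquad \mathcal E(J):=\sum_{k=a}^{b-1}\|y_{k+1}-Ty_k\|,$$

$$V_z(J):=\sum_{k=a}^{b-1}\big|\,\|y_{k+1}-z\|-\|y_k-z\|\,\big| .$$

Nonexpansiveness gives $\|y_k-T^{k-a}y_a\|\le\mathcal E(J)$ for $k\in J$. With $B_1:=2B+2\ge4$, Lem. 3.2 therefore yields

$$D(J)\le B_1\big(\|y_b-y_a\|+\mathcal E(J)\big). \tag{3.3}$$

In step $k$, the distance to $z$ increases by at most $\|y_{k+1}-Ty_k\|+\|Tz-z\|$. Its net change over $J$ is at most $D(J)$ in absolute value. Hence

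$$V_z(J)\le D(J)+2\mathcal E(J)+2(b-a)\|Tz-z\|. \tag{3.4}$$

Call a finite set $Z$ a *frame* for $J$ if, for every $k\in J$:

- $\|y_k-z\|>2D(J)$ for all $z\in Z$;
- the unit vectors $(y_k-z)/\|y_k-z\|$, $z\in Z$, have pairwise distances at least $1/2$.

A frame for $J$ is a frame for each of its subintervals, and it has at most $\mathcal N(1/2)=5^d$ points. Put $\mathcal W_Z:=\mathcal E+\sum_{z\in Z}V_z$. We prove the following claim by downward induction on $m$.

*Claim $(m)$. There is a constant $C_m$, depending only on the norm, such that*

$$\mathcal L(J)\le C_m\big(D(J)+\mathcal W_Z(J)\big)$$

*whenever $Z$ is a frame for $J$ with $m$ points.*

The empty set is always a frame, so Claim $(0)$ and (3.3) imply (2.3). The claim is vacuous for $m>5^d$.

Assume Claim $(m+1)$, and fix an $m$-point frame $Z$ for an interval $J_0$. Let $\varepsilon:=1/(16B_1^2)$, so that $\varepsilon\le 1/(64B_1)$. Call a subinterval $J\subset J_0$ *quiet* if $\mathcal W_Z(J)\le\varepsilon D(J)$.

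**Step 1: halving a quiet interval.** Let $J=[a,b]$ be quiet, with $D:=D(J)>0$. Let $a^*>a$ be the smallest index in $J$ with $D([a^*,b])\le D/2$. We show that

$$\mathcal L([a,a^*])\le C'D \tag{3.5}$$

for a constant $C'$ that depends only on the norm and $m$.

We have $\|T^{b-a}y_a-y_b\|\le\varepsilon D$ and $\|T^{b-a}y_a-y_a\|\le2D$. Lemma 3.3 with $\eta=\varepsilon/2$, together with (3.4), gives a point $z$ such that

$$\|z-y_b\|\le2\varepsilon D,\qquad V_z(J)\le cD .$$

Let $a\le k<a^*$. Then $D([k,b])>D/2$, so (3.3) gives $\|y_k-y_b\|>D/(2B_1)-\varepsilon D$. Hence $s:=\|y_k-z\|$ satisfies

$$D/(4B_1)<s\le2D. \tag{3.6}$$

Take $z'\in Z$, and write $y_k-z=su$ and $y_k-z'=s'u'$ with unit vectors $u,u'$. Then $s'>2D\ge s$. Suppose that $\|u-u'\|<1/2$. Then

$$\|z-z'\|=\|(s'-s)u'+s(u'-u)\|\le s'-s/2,$$

and consequently

$$V_{z'}(J)\ge s'-\|y_b-z'\|\ge s/2-2\varepsilon D>\varepsilon D .$$

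This contradicts quietness. So $\|u-u'\|\ge1/2$.

Now cut $[a,a^*-1]$, from left to right, into maximal disjoint intervals $J'$ with $D(J')\le D/(8B_1)$. By (3.6) and the preceding paragraph, $Z\cup\{z\}$ is an $(m+1)$-point frame for each piece.

If $a'<a''$ are the left endpoints of two pieces, then $D([a',a''])>D/(8B_1)$. By (3.3),

$$\|y_{a'}-y_{a''}\|>D/(8B_1^2)-\varepsilon D=\varepsilon D.$$

So there are at most $\mathcal N(\varepsilon)$ pieces. The step that leaves each piece has length at most $D$. Applying Claim $(m+1)$ to each piece gives

$$\mathcal L([a,a^*])\le\mathcal N(\varepsilon)D+C_{m+1}\big(\mathcal N(\varepsilon)D+\mathcal W_Z(J)+V_z(J)\big),$$

which proves (3.5).

**Step 2: intervals with quiet tails.** Suppose that $[k,b]$ is quiet for every $k\in[a,b]$. Apply Step 1 to $[a,b]$, then to $[a^*,b]$, and so on until the diameter is zero. The diameter is at least halved each time, so

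$$\mathcal L([a,b])\le2C'D([a,b]).$$

**Step 3: the general interval.** Let $b$ be the right endpoint of $J_0$. Let $a\in J_0$ be the smallest index such that $[k,b]$ is quiet for all $k\in[a,b]$. It exists because $[b,b]$ is quiet.

If $a$ is the left endpoint of $J_0$, apply Step 2 and stop. Otherwise $[a-1,b]$ is not quiet, and Step 2 gives

$$\mathcal L([a-1,b])\le(2C'+1)D([a-1,b])\le\frac{2C'+1}{\varepsilon}\,\mathcal W_Z([a-1,b]).$$

Repeat with $a-1$ in place of $b$. Both $\mathcal L$ and $\mathcal W_Z$ are additive over the resulting intervals. Hence

$$\mathcal L(J_0)\le2C'D(J_0)+\frac{2C'+1}\varepsilon\,\mathcal W_Z(J_0),$$

which is Claim $(m)$. ∎

### 3.3 Stability and Convergence

In the next two proofs, we fix a sample path on which Lem. 3.1, Assum. 2.3, and the stated condition on $\{\kappa_j\}$ hold. Note that $\tilde\alpha_n\to0$. We also fix $x^*\in E_h$.

*Proof of Thm. 2.1.* Let $\tau\le s_0/2$ be the reciprocal of an integer, to be chosen below, and set $\bar\kappa:=\tau^2$. The map $T:=I+(\tau/d)h$ is averaged. Define

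$$n_k:=\min\{n:\tilde t(n)\ge k\tau\},\qquad y_k:=x_{n_k},\qquad r_k:=\|Ty_k-y_k\|,\qquad \eta'_k:=\eta_{\lfloor k\tau\rfloor}.$$

Then $\sum_k\eta_k'<\infty$. For large $k$ and $j=\lfloor k\tau\rfloor$, we have $\kappa_j+\kappa_{j+1}\le3\tau^2$ and $|\tilde t(n_{k+1})-\tilde t(n_k)-\tau|\le\tau^2$. Lemma 3.1 and (3.1) then give, with $c_2$ independent of $\tau$,

$$\|y_{k+1}-Ty_k\|\le c_2\tau\,r_k+\eta_k'R_{n_{k+1}}, \tag{3.7}$$

$$\max_{n_k\le n\le n_{k+1}}\|x_n-y_k\|\le(2+c_2\tau)\,r_k+\eta_k'R_{n_{k+1}}. \tag{3.8}$$

Choose $\tau$ so that $c_2\tau(2C+1)\le1/2$, where $C$ is the constant of Thm. 2.4.

For large $K$ and $m>K$, put

$$\mathcal S:=\sum_{k=K}^{m-1}r_k,\qquad \mathcal E:=\sum_{k=K}^{m-1}\|y_{k+1}-Ty_k\|,\qquad\bar\eta_K:=\sum_{k\ge K}\eta'_k .$$

Since $Tx^*=x^*$, we have $\|y_m-y_K\|\le2\|y_K-x^*\|+\mathcal E$. Theorem 2.4 therefore gives

$$\mathcal S\le2C\|y_K-x^*\|+(2C+1)\mathcal E.$$

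By (3.7), $\mathcal E\le c_2\tau\mathcal S+\bar\eta_KR_{n_m}$. Combining the two bounds,

$$\mathcal S\le4C\|y_K-x^*\|+(4C+2)\,\bar\eta_KR_{n_m}. \tag{3.9}$$

By (3.8), $R_{n_m}\le R_{n_K}+3\mathcal S+\bar\eta_KR_{n_m}$. Fix $K$ so large that $(12C+7)\bar\eta_K\le1/2$. Then $R_{n_m}\le2R_{n_K}+24C\|y_K-x^*\|$ for all $m>K$, so the iterates are bounded.

Now (3.9) gives $\sum_kr_k<\infty$, and (3.8) shows that $\{x_n\}$ is a Cauchy sequence. Its limit lies in $E_h$ because $r_k\to0$. ∎

*Proof of Thm. 2.2.* In the Euclidean norm, Assum. 2.1 gives $2\langle y-x^*,h(y)\rangle\le-s_0\|h(y)\|^2$. So $\|\phi_ty-x^*\|$ is nonincreasing in $t$, and by (3.1), for some $c_3>0$,

$$\|\phi_ty-x^*\|^2\le\|y-x^*\|^2-c_3\|h(y)\|^2,\qquad \tfrac12\le t\le2 .$$

Define $n_k$ and $y_k$ as above with $\tau=1$. Put $D_k:=\|y_k-x^*\|$, $H_k:=\|h(y_k)\|$, and $\kappa_k':=\kappa_k+\kappa_{k+1}$. For large $k$, Lem. 3.1 and the Cauchy–Schwarz inequality give

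$$D_{k+1}\le\sqrt{D_k^2-c_3H_k^2}+c_1\kappa_k'H_k+\eta_kR_{n_{k+1}}\le(1+c\,\kappa_k'^2)D_k+\eta_kR_{n_{k+1}}. \tag{3.10}$$

The product $\Gamma:=\prod_k(1+c\,\kappa_k'^2)$ is finite. For large $K$ and $K\le k\le m$, we thus have

$$D_k\le\Gamma\Big(D_K+R_{n_m}\sum_{l\ge K}\eta_l\Big).$$

Lemma 3.1 also gives $\|x_n-x^*\|\le cD_k+\eta_kR_{n_{k+1}}$ for $n_k\le n\le n_{k+1}$. Taking $K$ large and absorbing the terms containing $R_{n_m}$, we find that the iterates are bounded.

By (3.10), the increases of $D_k$ are now summable, so $D_k$ converges. This holds for every $x^*\in E_h$. The first inequality in (3.10) then forces $H_k\to0$, so every cluster point of $\{y_k\}$ lies in $E_h$. Taking such a point as $x^*$ gives $y_k\to x^*$. Lemma 3.1 then gives $x_n\to x^*$. ∎

*Proof of Cor. 2.1.* For local clocks,

$$P_i(\tilde t(n))=t(\nu(n,i))-\frac1d\sum_{i'}t(\nu(n,i')).$$

(i) The first assertion follows from Rem. 2.2 and Thm. 2.1. For $\alpha_n=1/(An)$, condition (U1) gives $0\le t(n)-t(\nu(n,i))\le A^{-1}\ln(1/\Delta)+o(1)$. Hence $\limsup_j\kappa_j\le2A^{-1}\ln(1/\Delta)\le\bar\kappa$.

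(ii) Here $t(\nu(n,i))-t(n)=A^{-1}\ln(\nu(n,i)/n)+O(1/n)$ and $\tilde t(n)=O(\ln n)$. So $P_i(t)$ converges with error $O(t^{-\gamma})$, and $\kappa_j=O(j^{-\gamma})$. Apply Thm. 2.2 for $\gamma>1/2$ and Thm. 2.3 for $\gamma<1/2$.

(iii) By (U1), $0\le t(n)-t(\nu(n,i))=O((\ln n)^{-b})$. For $b<1$, $t(n)$ has order $(\ln n)^{1-b}$, so $\kappa_j=O(j^{-b/(1-b)})$. For $b=1$, $t(n)$ has order $\ln\ln n$, so $\kappa_j$ decays exponentially. Thus Thm. 2.2 applies when $b>1/3$. When $b<1/3$, apply Thm. 2.3 with $b/(1-b)<\gamma<1/2$. ∎

## 4 Nonconvergence in the Euclidean Norm

This section proves Thm. 2.3. We take $d=4$. For larger $d$, give each extra component $F_i=0$ and $x_0(i)=0$, and update it at the end of every sweep defined below, as many times as the others. These components then stay at zero.

### 4.1 Main Argument and Construction of the Map

The map has a contracting direction, a plane of slow rotation, and a segment of fixed points. Suppose that the components take turns, each using a total stepsize $\theta$. The contracting direction then changes the direction of motion by an angle of order $\theta$, in a way that depends on the order of the turns.

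If the rotation speed is a small multiple of $\theta$, one order offsets the damping of the rotation, while others push the iterate along the segment. At radius $\rho$, crossing the segment takes an ODE-time of order $\theta^{-2}\rho^{-1}$. This is the source of the exponent $1/2$.

Use the orthonormal basis

$$e_0=\tfrac12(1,1,1,1),\quad e_1=\tfrac12(1,-1,1,-1),\quad e_2=\tfrac12(1,1,-1,-1),\quad e_3=\tfrac12(1,-1,-1,1).$$

Write $x=ve_0+z+we_3$, where $z=z_1e_1+z_2e_2$ is identified with the complex number $z_1+\mathrm iz_2$. Choose a positive integer $N$ with $\gamma(2+2/N)\le1$. Starting from a sufficiently small $\rho_1\le2^{-15}$, define for $m\ge1$

$$\theta_m:=\rho_m^N,\qquad\omega_m:=\theta_m/32,\qquad\rho_{m+1}:=\theta_m^4 .$$

Let

$$\mathcal A_0:=\{|z|\ge\tfrac12\},\quad\zeta_0:=\mathrm i/2,\qquad\mathcal A_m:=\{\rho_m/2\le|z|\le2\rho_m\},\quad\zeta_m:=1-\omega_m^2+\mathrm i\omega_m .$$

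Set $f(0):=0$, and $f(z):=\zeta_mz$ on $\mathcal A_m$ for $m\ge0$.

This partial map is nonexpansive. It is so on each $\mathcal A_m$, because $|\zeta_0|=1/2$ and $1-|\zeta_m|\ge\omega_m^2/4$ for $m\ge1$. Next, let $z\in\mathcal A_m$, and let $z'$ be $0$ or a point of a later annulus. Then $2|z'|\le4\rho_{m+1}\le(1-|\zeta_m|)|z|$, so

$$|f(z)-f(z')|\le|\zeta_m||z|+|z'|\le|z|-|z'|\le|z-z'|.$$

By Kirszbraun's theorem [15], $f$ extends to a nonexpansive map of the whole plane. Define

$$F(x):=f(z)+[w]\,e_3,\qquad [w]:=\max\{-1,\min\{w,1\}\}.$$

Then $F$ is nonexpansive. With $g(z):=f(z)-z$,

$$h(x)=-ve_0+g(z)+([w]-w)e_3 .$$

Comparing $z$ with $\rho_mz/|z|$ and using the nonexpansiveness of $f$, we obtain

$$\langle g(z),z\rangle\le-\omega_m^2\rho_m|z|\le-\omega_m^2\rho_m^2\qquad\text{for }|z|\ge\rho_m,\ m\ge1. \tag{4.1}$$

Hence $E_h=\{we_3:|w|\le1\}$. Along each ODE solution, $|v|$, $|z|$, and $|w-[w]|$ decrease to zero, while $[w]$ is constant. Moreover, $h(cx)/c$ converges locally uniformly to the stable linear field $-ve_0+(\zeta_0-1)z-we_3$. This proves Thm. 2.3(i).

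### 4.2 The Effect of One Sweep

Until the final verification in Sec. 4.3, the constants in $O(\cdot)$ are absolute. Every smallness requirement on $\theta_m$ is met by taking $\rho_1$ small.

Suppose that every component has been updated $\nu$ times. A *sweep of length $\ell$* takes the components in some order and updates each of them $\ell$ times in a row. Its *weight* is $\theta':=\alpha_\nu+\dots+\alpha_{\nu+\ell-1}$. After a sweep, the update counts are again equal.

Let a sweep of weight $\theta'\le1$ start at $x$. Since $h$ is $2$-Lipschitz, an update with stepsize $\alpha$ multiplies $\|h\|$ by at most $1+2\alpha$. So every iterate $x'$ of the sweep is within $O(\theta'\|h(x)\|)$ of $x$, and

$$x'(i)=x(i)+s_ih_i(x)+O(\theta'^2\|h(x)\|), \tag{4.2}$$

where $s_i$ is the total stepsize that component $i$ has used so far in the sweep.

Fix $m\ge1$ and omit it from $\rho_m,\theta_m,\omega_m$. A *long sweep* is a shortest sweep of weight at least $\theta$. Put $\lambda:=\theta\omega^2\rho$ and

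$$\mathcal R_m:=\{x:\ |v|\le\theta^2\rho,\ \ -2\lambda\le|z|-\rho\le4\lambda,\ \ |w|\le3/4\}.$$

A superscript $+$ denotes a value at the end of the sweep.

**Lemma 4.1.** *Let $x\in\mathcal R_m$, and let $\alpha_k\le\theta^5$ for all $k\ge\nu$. After a long sweep in any order, $|v^+|\le\theta^2\rho$. Moreover:*

*(a) For the order $(1,2,4,3)$,*

$$|z^+|-|z|=(3+O(\theta))\lambda,\qquad w^+-w=O(\theta)\lambda .$$

*(b) For either sign, there are an order and a number $\chi\in[2\sqrt2,4]$ such that*

$$|z^+|-|z|=(-1+O(\theta))\lambda,\qquad \pm(w^+-w)=(\chi+O(\theta))\lambda .$$

*Proof.* Write $h=h(x)$ and $g=g(z)$. We have $|g|\le\theta\rho/10$, $\|h\|\le\theta\rho$, and $\theta'=\theta+O(\theta^5)$. The sweep moves the iterate by $O(\theta^2\rho)$, so it stays in $\{z\in\mathcal A_m,\ |w|\le1\}$. There the field is linear, with matrix $-e_0e_0^\top+O(\theta)$. Every entry of this matrix is $-\frac14+O(\theta)$.

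Write $j\prec i$ if $j$ precedes $i$ in the sweep. By (4.2), once component $i$ has used stepsize $s$, the $i$th component of the field equals

$$h_i-\tfrac14\Big(\theta\sum_{j\prec i}h_j+sh_i\Big)+O(\theta^3\rho).$$

Multiply this by the next stepsize and sum over the updates of component $i$. The stepsize-weighted sum of the values of $s$ is

$$\tfrac12\Big(\theta'^2-\sum_{k=\nu}^{\nu+\ell-1}\alpha_k^2\Big)=\tfrac12\theta^2+O(\theta^6).$$

Therefore

$$x^+(i)-x(i)=\theta h_i-\frac{\theta^2}4\Big(\sum_{j\prec i}h_j+\frac{h_i}2\Big)+O(\theta^4\rho).$$

Define the matrix $S$ by $(Sy)_i:=\sum_{j\prec i}y_j-\sum_{j\succ i}y_j$. Its norm is at most $3$. The expression in parentheses equals $\frac12(Sh)_i+\frac12\sum_jh_j$. Since $\sum_jh_j=-2v$ and $h=g-ve_0$, we obtain

$$x^+-x=\theta h-\frac{\theta^2}8Sg+O(\theta^4\rho). \tag{4.3}$$

The $e_0$-component of (4.3) gives

$$|v^+|\le(1-\theta)\theta^2\rho+\tfrac3{80}\theta^3\rho+O(\theta^4\rho)\le\theta^2\rho.$$

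Let $\Pi$ be the orthogonal projection onto $e_0^\perp$, and put $\Omega:=-\Pi S\Pi$. Since $g=(\mathrm i\omega-\omega^2)z$ and $\theta^2\omega/8=4\theta\omega^2$, the remaining components of (4.3) read

$$(z^+-z)+(w^+-w)e_3=(\mathrm i\theta\omega-\theta\omega^2)z+4\theta\omega^2\,\Omega(\mathrm iz)+O(\theta)\lambda. \tag{4.4}$$

For the order $(1,2,3,4)$, direct computation gives

$$Se_1=e_0,\qquad Se_2=2e_0-e_3,\qquad Se_3=e_2.$$

Exchanging coordinates $2$ and $3$ exchanges $e_1$ and $e_2$. Exchanging coordinates $3$ and $4$ exchanges $e_1$ and $e_3$. This yields:

| Order | $\Omega$ | $\Omega(\mathrm iz)$ |
|---|---|---|
| $(1,2,3,4)$ | $e_3e_2^\top-e_2e_3^\top$ | $z_1e_3$ |
| $(1,3,2,4)$ | $e_3e_1^\top-e_1e_3^\top$ | $-z_2e_3$ |
| $(1,2,4,3)$ | $e_1e_2^\top-e_2e_1^\top$ | $z$ |

Reversing an order changes the sign of $\Omega$.

In (4.4), the term $\mathrm i\theta\omega z$ is perpendicular to $z$, so it changes $|z|$ by only $O(\theta^2\omega^2\rho)=O(\theta)\lambda$. Also $|z|=\rho(1+O(\theta^3))$. The third row of the table now gives (a). For (b), use the first or second row, or its reversal, and note that $\max\{|z_1|,|z_2|\}\ge|z|/\sqrt2$. ∎

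### 4.3 The Schedule and Proof Completion

By (2.2), we can choose $\nu_0$ such that

$$\sum_{k\ge\nu}\alpha_k^2\le\min\{\theta_1^{10},\ t(\nu)^{-40N}\}\qquad\text{for all }\nu\ge\nu_0. \tag{4.5}$$

**Initialization.** Start with $v=w=0$, and update all components during the first $\nu_0$ iterations. This keeps $v=w=0$. The resulting map of the $z$-plane is continuous and fixes $0$. For large $|z|$, it is multiplication by $\prod_{k<\nu_0}(1+\alpha_k(\zeta_0-1))\ne0$. So we can choose $x_0$ such that $|z|=1$ after these iterations.

The rest of the schedule consists of sweeps, grouped into stages $m=1,2,\dots$. We arrange that stage $m$ starts at a common update count $\nu$ with

$$|v|\le1,\qquad2\rho_m\le|z|\le1,\qquad-0.6\le(-1)^mw\le0,\qquad\sum_{k\ge\nu}\alpha_k^2\le\theta_m^{10}. \tag{4.6}$$

This holds for $m=1$. Each stage has two phases, and we again omit the index $m$.

**Descent phase.** Consider the synchronous reference sequence $\bar x_{k+1}=\bar x_k+\alpha_kh(\bar x_k)$, $k\ge\nu$, started at the current iterate. Its $w$-coordinate is constant, and $\bar v_{k+1}=(1-\alpha_k)\bar v_k$.

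Since $|f(z)|\le|z|$, we have $|g(z)|^2\le-2\langle z,g(z)\rangle$. Together with (4.1) and $\alpha_k\le1/2$, this gives

$$|\bar z_{k+1}|^2\le|\bar z_k|^2-\alpha_k\omega^2\rho^2\qquad\text{while }|\bar z_k|\ge\rho .$$

So there is a first index $k^*$ with $|\bar z_{k^*}|<\rho$, and $t(k^*)-t(\nu)\le(\omega\rho)^{-2}$.

On the other hand, $|\bar z_{k+1}|\ge(1-2\alpha_k)|\bar z_k|$. The sequence therefore visits $\{3\rho/2\le|z|\le2\rho\}$. Inside $\mathcal A_m$, step $k$ reduces $|\bar z|$ by at most $2\alpha_k\omega^2\rho$. Hence

$$\frac1{4\omega^2}\le t(k^*)-t(\nu)\le\frac1{\omega^2\rho^2}. \tag{4.7}$$

It follows that $|\bar v_{k^*}|\le e^{-1/(4\omega^2)}$. Also $\rho(1-2\theta^5)\le|\bar z_{k^*}|<\rho$.

The actual schedule performs $k^*-\nu$ sweeps of length $1$. Let $d_k$ be the distance between $\bar x_k$ and the actual iterate at common count $k$. The maps $I+\alpha_kh$ are nonexpansive, $\|h(x)\|\le2\|x\|$, and $\|\bar x_k\|\le2$. So (4.2) gives

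$$d_{k+1}\le d_k+O(\alpha_k^2)(1+d_k).$$

By (4.6), $d_{k^*}=O(\theta^{10})$. Since $\theta\le\rho$, the phase ends in $\mathcal R_m$, with $-2/3\le(-1)^mw<1/2$.

**Transport phase.** Perform long sweeps. If $|z|<\rho$, use the order in Lem. 4.1(a). Otherwise use the order in Lem. 4.1(b) with the sign $(-1)^m$. Stop as soon as $(-1)^mw\ge1/2$.

By Lem. 4.1, the bounds on $v$ and $|z|$ that define $\mathcal R_m$ are preserved. A sweep of type (a) ends with $|z|>\rho$, so two such sweeps never occur in a row. Any two consecutive sweeps therefore increase $(-1)^mw$ by at least $2\lambda$, while a single sweep changes it by at most $5\lambda$.

Hence the iterate is in $\mathcal R_m$ after every sweep. The phase ends after at most $2/\lambda$ sweeps, with

$$1/2\le(-1)^mw\le0.6. \tag{4.8}$$

Its total weight is at most $4\theta/\lambda=4/(\omega^2\rho)$.

At this point the first three conditions in (4.6) hold for $m+1$. By (4.7), the new common count $\nu'$ satisfies $t(\nu')\ge1/\theta_m$. So (4.5) gives $\sum_{k\ge\nu'}\alpha_k^2\le\theta_m^{40N}=\theta_{m+1}^{10}$, and the next stage can begin. There is no noise, so these rules define a deterministic schedule.

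**Final verification.** By (4.8), $w$ is infinitely often at least $1/2$ and infinitely often at most $-1/2$. This proves Thm. 2.3(iii).

Stage $m$ has total weight at most $5(\omega_m\rho_m)^{-2}$, and these bounds grow faster than geometrically. If $\nu_m$ is the common count at the end of stage $m$, then

$$t(\nu_m)=O\big(\theta_m^{-2-2/N}\big),\qquad\text{so}\qquad\theta_m=O\big(t(\nu_m)^{-\gamma}\big)$$

by the choice of $N$. Every sweep of stage $m$ has weight at most $2\theta_m$. During a sweep, the stepsize totals of any two components differ by at most its weight. Since $\tilde t(n)\le d\,t(\nu_m)$ throughout stage $m$, we obtain $P_i(t)=O(t^{-\gamma})$. Hence $\kappa_j=O(j^{-\gamma})$.

Finally, consider a sweep of length $\ell$ starting at count $\nu$. Its weight satisfies $\theta'=O(t(\nu+\ell)^{-\gamma})$. Therefore

$$\ln\Big(1+\frac\ell\nu\Big)\le\sum_{k=\nu}^{\nu+\ell-1}\frac1k\le\frac{\theta'\,t(\nu+\ell)^\gamma}{\inf_{k\ge\nu}k\alpha_kt(k)^\gamma}\longrightarrow0 .$$

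So the ratios of the update counts tend to $1$. After initialization, one component is updated per iteration, and thus $\nu(n,i)/n\to1/d$. This gives (U1), and (U2) follows from Rem. 2.2.

For $\alpha_n=1/(An)$, the middle sum equals $A\theta'=O((\ln\nu)^{-\gamma})$. Hence $\nu(n,i)/n=1/d+O((\ln n)^{-\gamma})$. This proves Thm. 2.3(ii). ∎

## 5 Discussion

For nonexpansive maps, convergence of asynchronous SA to a single point needs much less than the exponentially decaying imbalance used in shadowing arguments. A small constant imbalance is harmless in polyhedral norms and in every $p$-norm other than the Euclidean one. In the Euclidean norm, square summability is the sharp condition among power-summability conditions, once $d\ge4$.

Three matters are left open:

- The constant $\bar\kappa$ is not explicit, because Lem. 3.2 is proved by compactness. An explicit value for the norm of Sec. 2.3 would give a computable threshold in Cor. 2.2.
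- We do not decide the Euclidean boundary cases $\gamma=1/2$ and $b=1/3$ of Cor. 2.1.
- We do not know whether Thm. 2.2 is sharp in dimensions two and three.
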